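\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\gm}{\mathcal{G}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\scope}{\mathrm{scope}}
\newcommand{\OUT}{\mathrm{OUTER}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{A Direct Proof of the Lifting Theorem for Variational Inference}
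\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{lifting theorem} of Bui, Huynh and Riedel states that the variational
problem of an exponential family with tied parameters keeps its value when the mean
parameter is required to be constant on the orbits of the automorphisms that respect
the tying. The known proofs show that the whole optimization problem is convex and
symmetric, and then average over the group. We give a proof that examines a single
point, the true mean, and consists of one change of variables and one application of
Jensen's inequality. It uses neither the convexity nor the symmetry of the feasible
set or of the objective, and it quotes no duality theorem. The same argument lifts the
overcomplete marginal and MAP problems, and a truncation extends it to families whose
features have no expectation.
\end{abstract}

\section{Introduction}

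Variational inference computes the expectations of the features of a graphical model
by solving an optimization problem with one unknown per feature \cite{WJ08}. In a
symmetric model, many of these unknowns can be merged. Bui, Huynh and Riedel
\cite{BHR12,BHR13} made this precise by defining the \emph{automorphism group} of an
exponential family and proving that one unknown per orbit suffices. We call this
result (Corollary 4.3 of \cite{BHR12}, Theorem 4 of \cite{BHR13}) the \emph{lifting
theorem}. It is the central principle of their framework.

Their proof first shows that automorphisms preserve the log-partition function, its
convex dual and the set of realizable means. It then averages a feasible point over
the group, as is also done for symmetric semidefinite and linear programs
\cite{GP04,BHJ13}. The shortest version we know is that of Bui, Huynh and Sontag
\cite[Section 3]{BHS14}. It disposes of the averaging in a few sentences, but still
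takes the convexity and symmetry of both the feasible set and the objective as input.
In a related setting, Marks, Paccagnan and van der Wilk \cite{MPW26} use uniqueness of
the optimizer in place of averaging; this too needs the whole problem to be symmetric.

In this paper, we prove the lifting theorem from the definitions, without any of these
inputs: we check that the true mean is constant on orbits and that it is optimal.
Neither fact is new. The first is observed in \cite[Section 3.3]{BHR13} and, for
marginals, by Niepert \cite{Nie12}. The second is part of the duality theorem for
regular families in \cite[Theorem 3.4]{WJ08}. The closest precedent is a remark in
\cite[Section 5.1]{BHR13}, which argues in the opposite direction and deduces the
symmetry of the mean from the lifting theorem. Our contribution is to reverse that
deduction and to free it from the duality theorem. In its place we use the one-line
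calculation by which Cram\'er's rate function is shown to vanish at the mean
\cite[Lemma 2.2.5]{DZ98}. The complete proof is the first two paragraphs of Section
\ref{sec:proofs}.

\section{Background on Partitions and Permutations}

For a vector $z$ and a permutation $g$ of its indices, $z^{g}$ is the vector with
entries $(z^{g})_{i}=z_{g(i)}$. Reordering a sum gives $\ip{y^{g}}{z^{g}}=\ip{y}{z}$.
Two indices $i,j$ lie in the same \emph{orbit} of a permutation group if $j=g(i)$ for
some $g$ in the group. The orbits are the cells of a partition of the index set.

If $\varphi$ is a partition of $\{1,\ldots,m\}$ and $S\subset\R^{m}$, we write
$S_{\varphi}$ for the set of vectors in $S$ that are constant on each cell of
$\varphi$. Following \cite{BHR12}, we call $\varphi$ a \emph{lifting partition} for an
optimization problem over $S$ if replacing $S$ by $S_{\varphi}$ leaves the optimal
value unchanged.

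\section{Exponential Families and Their Symmetries}

\subsection{Exponential Family and Variational Problem}

Let $\lambda$ be the product of $n$ copies of a $\sigma$-finite measure on $\X$, such
as counting or Lebesgue measure. Permuting the coordinates of $\X^{n}$ preserves
$\lambda$. An exponential family $\F$ is given by a measurable base density $h\ge0$,
not almost everywhere zero, and measurable features $\Phi=(\phi_{i})_{i\in\I}$, where
$\I=\{1,\ldots,m\}$. Its log-partition function and its densities are
\[
A(\theta)=\ln\int h(x)\,e^{\ip{\theta}{\Phi(x)}}\,d\lambda,
\qquad
p_{\theta}(x)=h(x)\,e^{\ip{\theta}{\Phi(x)}-A(\theta)},
\]
the latter for $\theta\in\Theta=\{\theta\in\R^m\mid A(\theta)<\infty\}$. Let $\M$ be
the set of all vectors $\E_{p}\Phi$, where $p$ is a probability density under which
$\Phi$ is integrable. As in \cite{BHR12}, the mean $\mm(\theta)=\E_{p_{\theta}}\Phi$
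is taken to exist for $\theta\in\Theta$; Proposition \ref{prop:nomean} will remove
this assumption.

The convex dual of $A$ and the variational objective are defined by
\begin{equation}
A^{*}(\nu)=\sup_{\eta\in\Theta}\,\bigl\{\ip{\eta}{\nu}-A(\eta)\bigr\},
\qquad
L_{\theta}(\nu)=\ip{\theta}{\nu}-A^{*}(\nu).
\label{eq:dual}
\end{equation}
The \emph{variational problem} is to maximize $L_{\theta}$ over $\M$.

\subsection{Automorphisms and Parameter Tying}

\begin{defn}[\cite{BHR12}]
Let $\pi$ permute the variables and $\gamma$ the features. The pair $(\pi,\gamma)$ is
an \emph{automorphism} of $\F$ if
\begin{equation}
h(x^{\pi})=h(x)\quad\text{and}\quad\phi_{i}(x^{\pi})=\phi_{\gamma(i)}(x)
\qquad\text{for all }x\in\X^{n},\ i\in\I.
\label{eq:aut}
\end{equation}
\end{defn}

In vector form, the second condition reads $\Phi(x^{\pi})=\Phi(x)^{\gamma}$. Parameter
tying is described by a partition $\Delta$ of $\I$, the tied parameters being the
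elements of $\Theta_{\Delta}$. Let $\Aut_{\Delta}$ be the group of automorphisms for
which $\gamma$ maps each cell of $\Delta$ to itself. Then $\theta^{\gamma}=\theta$
whenever $\theta\in\Theta_{\Delta}$ and $(\pi,\gamma)\in\Aut_{\Delta}$. From now on,
$\varphi$ denotes the partition of $\I$ into orbits of $\Aut_{\Delta}$, acting through
$\gamma$.

\section{Lifted Exact Inference}

\subsection{The Lifting Theorem}

We now state the main result. Equation (\ref{eq:main}) is the theorem of \cite{BHR12}.

\begin{thm}
\label{thm:main}
For every $\theta\in\Theta_{\Delta}$,
\begin{equation}
\sup_{\nu\in\M}\,\bigl\{\ip{\theta}{\nu}-A^{*}(\nu)\bigr\}
=\sup_{\nu\in\M_{\varphi}}\bigl\{\ip{\theta}{\nu}-A^{*}(\nu)\bigr\}.
\label{eq:main}
\end{equation}
Both suprema equal $A(\theta)$ and are attained at $\mm(\theta)$.
\end{thm}

The orbits of a subgroup of $\Aut_{\Delta}$ define a feasible set between
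$\M_{\varphi}$ and $\M$, so they also form a lifting partition.

\begin{rem*}
An averaging proof shows that \emph{every} feasible point can be symmetrized without
loss. Before averaging, it must verify that $A$, $A^{*}$ and $\M$ are invariant and
that $A^{*}$ and $\M$ are convex. Equation (\ref{eq:main}) only calls for \emph{one}
symmetric optimizer, and exhibiting it makes all five verifications unnecessary. Our
proof treats one automorphism at a time and never forms a sum over the group.
\end{rem*}

The features need not be bounded or linearly independent, and $\Theta$ need not be
open. Even the existence of the mean, which fails for instance when $\Phi(x)=x$ and $h$
is a product of Cauchy densities, can be dispensed with.

\begin{prop}
\label{prop:nomean}
Without the assumption that $\mm(\theta)$ exists, both sides of (\ref{eq:main}) still
equal $A(\theta)$ for every $\theta\in\Theta_{\Delta}$.
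\end{prop}

\subsection{Overcomplete Marginal and MAP Problems}
\label{subsec:over}

Next, let $\X$ be finite with counting measure. Write $\scope(\phi_{i})$ for the set
of variables on which $\phi_{i}$ depends, and suppose that each scope has one or two
elements. The two-element scopes are the edges of a graph $\gm$ on the variables. The
overcomplete index set $\I^{o}$ consists of the pairs $C{:}a$, where $C$ is a single
node or an edge of $\gm$ and $a\in\X^{C}$. The overcomplete features and parameters
are given by
\[
\phi^{o}_{C:a}(x)=\mathbb{I}\{x_{C}=a\},
\qquad
\theta^{o}_{C:x_{C}}=\sum_{i:\ \scope(\phi_{i})=C}\theta_{i}\,\phi_{i}(x).
\]
Summing over $C$ gives $\ip{\theta^{o}}{\Phi^{o}(x)}=\ip{\theta}{\Phi(x)}$. Thus the
family with base density $h$ and features $\Phi^{o}$ has density $p_{\theta}$ at the
parameter $\theta^{o}$. We denote its set of means by $\M^{o}$ and the dual of its
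log-partition function by $A^{o*}$.

Let $(\pi,\gamma)$ be an automorphism. By (\ref{eq:aut}), $\phi_{\gamma(i)}$ depends
on the variable $\pi(u)$ exactly when $\phi_{i}$ depends on the variable $u$, that is,
\begin{equation}
\scope(\phi_{\gamma(i)})=\pi(\scope(\phi_{i})).
\label{eq:scope}
\end{equation}
Hence $\pi$ is an automorphism of $\gm$. Any automorphism $\pi$ of $\gm$ permutes
$\I^{o}$ by $\pi^{o}(C{:}a)=\pi(C){:}(a\circ\pi^{-1})$, and the definition of the
indicator features gives
\begin{equation}
\phi^{o}_{j}(x^{\pi})=\phi^{o}_{\pi^{o}(j)}(x)\qquad\text{for all }j\in\I^{o}.
\label{eq:over}
\end{equation}
Let $\varphi^{o}$ be the partition of $\I^{o}$ into orbits of $\Aut_{\Delta}$, acting
through $\pi^{o}$. We recover Corollary 4.5 of \cite{BHR12}.

\begin{cor}
\label{cor:over}
If $\theta\in\Theta_{\Delta}$, then $\varphi^{o}$ is a lifting partition for both
\[
\sup_{\nu\in\M^{o}}\bigl\{\ip{\theta^{o}}{\nu}-A^{o*}(\nu)\bigr\}
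\qquad\text{and}\qquad
\sup_{\nu\in\M^{o}}\ip{\theta^{o}}{\nu}.
\]
\end{cor}

The proof in \cite{BHR12} includes a case analysis showing that the group fixes
$\theta^{o}$. We do not need this fact here, because our argument concerns the density
$p_{\theta}$, which is the same in both parameterizations.

\section{Lifted Approximate Inference}

The optimizer of a relaxed problem need not be the mean of any distribution on
$\X^{n}$, so the argument for Theorem \ref{thm:main} does not apply to it. For
completeness we also prove the two remaining general statements on lifting partitions
in \cite{BHR12}, Theorems 4.2 and 5.1 there. Here we use the standard averaging
argument \cite{GP04,BHR12,BHS14} and claim no new idea. Nothing in the previous section
depends on these statements.

\begin{prop}
\label{prop:convex}
Suppose that a group $\G$ permutes the coordinates of $\R^{m}$ and preserves a convex
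set $S$ and a convex function $J$ on $S$. Then its orbits form a lifting partition for
$\inf_{z\in S}J(z)$.
\end{prop}

An outer bound on $\M^{o}$ that is built from $\gm$ alone, without reference to the
labels of the nodes, is preserved by $\pi^{o}$ for every automorphism $\pi$ of $\gm$.
The local and cycle polytopes are examples.

\begin{cor}
\label{cor:outer}
Let $\OUT\supset\M^{o}$ be convex and preserved by $\pi^{o}$ for every automorphism
$\pi$ of $\gm$. If $\theta\in\Theta_{\Delta}$, then $\varphi^{o}$ is a lifting
partition for $\sup_{\tau\in\OUT}\ip{\theta^{o}}{\tau}$.
\end{cor}

\section{Conclusion}

We proved the lifting theorem by exhibiting a symmetric optimizer. A change of
variables shows that the true mean is constant on orbits, and Jensen's inequality shows
that it is optimal. Exact inference can therefore be lifted using only the symmetry of
the one distribution under study. The convexity and symmetry of the optimization
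problem enter only when that problem is relaxed.

\section{Proofs}
\label{sec:proofs}

\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Part (1): the mean $\mu=\mm(\theta)$ lies in $\M_{\varphi}$. It lies in $\M$ by
definition. For $(\pi,\gamma)\in\Aut_{\Delta}$ we have $h(x^{\pi})=h(x)$ and
$\ip{\theta}{\Phi(x^{\pi})}=\ip{\theta^{\gamma}}{\Phi(x)^{\gamma}}=\ip{\theta}{\Phi(x)}$,
so $p_{\theta}(x^{\pi})=p_{\theta}(x)$. Since $x\mapsto x^{\pi}$ preserves $\lambda$,
\begin{equation}
\mu_{i}=\int\phi_{i}(x^{\pi})\,p_{\theta}(x^{\pi})\,d\lambda
=\int\phi_{\gamma(i)}(x)\,p_{\theta}(x)\,d\lambda=\mu_{\gamma(i)}.
\label{eq:change}
\end{equation}

Part (2): $\mu$ maximizes $L_{\theta}$. Taking $\eta=\theta$ in (\ref{eq:dual}) gives
$L_{\theta}(\nu)\le A(\theta)$ for every $\nu$. For every $\eta\in\Theta$, Jensen's
inequality gives
\[
A(\eta)-A(\theta)=\ln\E_{p_{\theta}}e^{\ip{\eta-\theta}{\Phi}}\ \ge\ \ip{\eta-\theta}{\mu}.
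\]
So the supremum defining $A^{*}(\mu)$ is attained at $\eta=\theta$, and
$L_{\theta}(\mu)=A(\theta)$. As $\mu\in\M_{\varphi}\subset\M$, both sides of
(\ref{eq:main}) equal $A(\theta)$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:nomean}.}
\begin{proof}
The bound $L_{\theta}\le A(\theta)$ did not involve the mean. For the lower bound we
truncate, as in the usual proof of Cram\'er's theorem \cite[Section 2.2]{DZ98}. Let
$h_{k}=h\cdot\mathbb{I}\{\|\Phi\|_{2}\le k\}$, with $k$ large enough that $h_{k}$ is
not almost everywhere zero. The family with base density $h_{k}$ and features $\Phi$
has a log-partition function $A_{k}\le A$, so $A^{*}\le A_{k}^{*}$. Its features are
bounded where $h_{k}>0$, so it has a mean $\mu^{(k)}\in\M$ at $\theta$.

Every element of $\Aut_{\Delta}$ is an automorphism of the truncated family, because
$\|\Phi(x^{\pi})\|_{2}=\|\Phi(x)\|_{2}$. Parts (1) and (2) above, applied to that
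family, give $\mu^{(k)}\in\M_{\varphi}$ and
\[
L_{\theta}(\mu^{(k)})\ \ge\ \langle\theta,\mu^{(k)}\rangle-A_{k}^{*}(\mu^{(k)})=A_{k}(\theta).
\]
By monotone convergence, $A_{k}(\theta)\to A(\theta)$ as $k\to\infty$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:over}.}
\begin{proof}
Let $q$ be any probability density with $q(x^{\pi})=q(x)$ for all
$(\pi,\gamma)\in\Aut_{\Delta}$. By (\ref{eq:over}), the calculation (\ref{eq:change})
holds with $q,\Phi^{o},\pi^{o}$ in place of $p_{\theta},\Phi,\gamma$. Hence
$\E_{q}\Phi^{o}\in\M^{o}_{\varphi^{o}}$.

For the first problem take $q=p_{\theta}$. Then $\E_{q}\Phi^{o}$ is optimal by Part
(2), applied to the overcomplete family at $\theta^{o}$.

For the second, take $q$ uniform on the maximizers of
$s(x)=\ip{\theta}{\Phi(x)}$. This density is invariant because $s(x^{\pi})=s(x)$, as
shown in Part (1). For every density $p$ we have
$\ip{\theta^{o}}{\E_{p}\Phi^{o}}=\E_{p}s\le\max s$, with equality at $p=q$. So
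$\E_{q}\Phi^{o}$ is optimal.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:convex}.}
\begin{proof}
Replace $\G$ by the finite group of permutations that it induces. For $z\in S$, put
$\bar{z}=|\G|^{-1}\sum_{g\in\G}z^{g}$. Convexity and invariance give $\bar{z}\in S$ and
$J(\bar{z})\le J(z)$. Applying an element of $\G$ to $\bar{z}$ only reorders the sum,
so $\bar{z}$ is constant on orbits.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:outer}.}
\begin{proof}
Let $(\pi,\gamma)\in\Aut_{\Delta}$ and $C{:}a\in\I^{o}$. Choose $x$ with
$(x^{\pi})_{C}=a$, so that $\pi^{o}(C{:}a)=\pi(C){:}x_{\pi(C)}$. By (\ref{eq:scope}),
(\ref{eq:aut}) and $\theta^{\gamma}=\theta$,
\[
\theta^{o}_{\pi^{o}(C:a)}
=\sum_{i:\ \scope(\phi_{i})=C}\theta_{\gamma(i)}\,\phi_{\gamma(i)}(x)
=\sum_{i:\ \scope(\phi_{i})=C}\theta_{i}\,\phi_{i}(x^{\pi})
=\theta^{o}_{C:a}.
\]
Thus $\pi^{o}$ preserves $J(\tau)=-\ip{\theta^{o}}{\tau}$. It also preserves $\OUT$,
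since $\pi$ is an automorphism of $\gm$. Proposition \ref{prop:convex} completes the
proof.
\end{proof}

\end{document}
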